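# Found in Two Calls: A Shuffle and Its Rotation Remove Positional Bias from Listwise Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Listwise rankers built on large language models (LLMs) favor some list positions over others. The standard black-box remedy ranks many shuffles of the list and takes a vote. We ask how many calls are needed. Suppose that the ranker's score is an unknown continuous function, increasing in the merit of the item and in the advantage of its position, and that only the output orderings are visible. We prove that two parallel calls, a shuffle and its rotation, recover the true ranking of $n$ items up to a vanishing fraction of pairs. For smooth scores and evenly spread values, we determine the optimal error of two parallel calls: it is of order exactly $1/\log^2 n$. One call leaves a constant error, and three random shuffles give a polynomially small one. In contrast, every rule that only aggregates the outputs of $m$ random shuffles has error $\Omega(1/\sqrt m)$, however long the list. Our decoders run in polynomial time and need no labels, logits, or dummy prompts.

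## 1 Introduction

An LLM that ranks a list responds to where each item appears as well as to what it says (Liu et al., 2024). Tang et al. (2024) counter this with *permutation self-consistency* (PSC), which ranks $m$ random shuffles and returns the Kemeny aggregate. They use $m=20$, prove consistency as $m\to\infty$ under a random noise model, and list the cost of repeated calls as a limitation.

To see why far fewer calls might do, take two prompts:

> *Call 1:* (1) A, (2) B, (3) C, …
>
> *Call 2:* (1) B, (2) C, (3) D, …

Suppose we have an explanation of the scores behind both outputs, and we wonder whether A is better than we think. Then position 1 must be less favorable than we think, to account for A's first score. So B must be better, to account for its second score, and position 2 must be less favorable, and so on. A doubt about one item becomes the claim that every item is better than we think. In a shuffled list, that claim can be refuted.

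In this paper, we turn this observation into a theorem. The difficulty is that we see no scores and do not know how merit and position combine. The data are $2n$ ranks, and the unknowns are $2n$ numbers and a function of two variables. We show that the ranking is still recoverable, by predicting each item's second rank from the ranks further along the chain.

Next, we find the exact accuracy of two calls. Along the chain, the logarithm of a small doubt behaves like a random walk with no drift. An item stays ambiguous when the doubt fades below the resolution of the ranks in both directions. Each direction does so with probability about $1/\log n$, which gives the rate $1/\log^2 n$.

We make three contributions:

1. Two calls remove any ordered positional bias, with no parametric form or smoothness assumed (Theorem 2.1).
2. On regular instances, the minimax error of two parallel calls is $\Theta(1/\log^2 n)$ (Theorem 2.2). It is constant for one call and polynomially small for three (Theorem 3.1).
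3. No fixed number of random shuffles removes the bias if the outputs are only aggregated (Proposition 3.2).

## 2 Our Approach

### 2.1 Preliminaries

**Notation.** There are $n\ge2$ items and $n$ positions. Item $i$ has a *merit* $x_i\in[0,1]$. The merits are distinct and define the true ranking. The error $\mathrm{err}$ of a ranking is the fraction of pairs it misorders, so its Kendall correlation with the truth is $1-2\,\mathrm{err}$. A *call* assigns the items bijectively to the positions. We write $r_t(i)\in\{1/n,\dots,1\}$ for the normalized output rank of item $i$ in call $t$, with 1 the best. Calls are *parallel* if all are chosen before any output is seen. Logarithms are natural.

**Definition 2.1.** A ranker has *ordered positional bias* if it sorts items by the score $\varphi(x_i,b_p)$, where $p$ is the position of item $i$. Here $b_p\in[0,1]$ is the *advantage* of position $p$, and $\varphi:[0,1]^2\to\mathbb R$ is continuous and strictly increasing in each argument. Ties are broken arbitrarily.

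The decoder knows none of $\varphi$, $x$, and $b$, so all three may change from query to query. The profile $p\mapsto b_p$ is arbitrary, which covers primacy, recency, and loss in the middle. Additive and multiplicative biases are special cases.

**Definition 2.2.** An instance is *$(R,\eta)$-regular* if the following hold.

- The function $\varphi$ is $C^2$. Its first partial derivatives lie in $[1/R,R]$ and its second partial derivatives in $[-R,R]$.
- The empirical distribution functions of the merits and of the advantages are uniformly within $\eta$ of the uniform one.
- Before sorting, each score is perturbed by at most $\eta$. The perturbations are arbitrary and may depend on the whole prompt.

The uniform law is a normalization, since smooth positive densities can be absorbed into $\varphi$. Independent uniform values satisfy the second condition with high probability when $\eta\ge\eta_n:=n^{-1/2}\log n$.

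### 2.2 Shuffle and Rotate

**Rotation design.** Draw independent uniformly random enumerations $i_1,\dots,i_n$ of the items and $p_1,\dots,p_n$ of the positions, with indices modulo $n$. Call 1 puts $i_j$ at $p_j$. Call 2 puts $i_{j+1}$ at $p_j$.

**Predictive decoder.** Let $L=\lceil(\log n)^{1/3}\rceil$. The *signature* of $i_j$ is
$$r_1(i_j),\ r_2(i_{j+1}),\ r_1(i_{j+1}),\ r_2(i_{j+2}),\ \dots,\ r_2(i_{j+L}),$$
with each entry rounded up to a multiple of $2^{-L}$. Give each item the average of $r_2$ over all items with the same signature, and sort by these averages.

**Propagation decoder.** For regular instances we use a second decoder, which needs only $\eta$. Put $k=\lfloor\eta^{-1/6}\rfloor$ and $s=\lceil\log k\rceil$.

1. *Calibrate.* A position is an *anchor* if its item in call 1 has $r_1\le k^{-4}$. The items that occupy anchors in call 2 are *probes*. Sort the probes by $r_2$ and cut them into $k$ consecutive groups, equal up to rounding. For $a,a'\in\{1,\dots,k\}$, let $T(a,a')$ be the $(a'/k)$-quantile of $r_1$ in group $a$.
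2. *Constrain.* Call $(a,a')$ *compatible* with a rank $r$ if
$$T(a-s,a'-s)\le r\le T(a+s,a'+s),$$
with indices clipped to $[1,k]$. Waive the left inequality if $a,a'\le s$, and the right one if $a,a'>k-s$.
3. *Propagate.* Form the bipartite graph with an edge for each placement of an item at a position, labeled by the resulting rank. Give every vertex the candidate set $\{1,\dots,k\}$. Delete a candidate whenever some incident edge has no remaining candidate at its other end that forms a compatible pair with it. When no deletion is possible, sort the items by their smallest remaining candidate, treating empty sets arbitrarily.

Step 3 is arc consistency, which takes $O(k^2)$ time per edge (Mohr and Henderson, 1986). For $\eta\ge\eta_n$ and two or three calls, the total time is $O(n^{7/6})$.

### 2.3 Theoretical Guarantees

**Theorem 2.1.** *Fix any $\varphi$ as in Definition 2.1. Let the empirical law of the merits tend to the uniform law as $n\to\infty$, and let the advantages be arbitrary. Then the rotation design with the predictive decoder has $\mathbb E\,\mathrm{err}\to0$. This remains true if each output is altered by up to $n^{2-\delta}$ arbitrary adjacent swaps, for any fixed $\delta>0$.*

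*Proof sketch.* Two explanations of the same chain of scores never cross. Together with the law of large numbers and the reflection symmetry of the chain, this shows that the scores on one side of an item determine its merit. The item's remaining rank comes from an independent position. Its conditional mean given the signature therefore approaches the mean rank that the item would receive over infinitely many shuffles. That mean increases with merit. ∎

Let $\mathcal E_m(n,R,\eta)$ be the minimax expected error on $(R,\eta)$-regular instances. The minimum is over all decoders and all designs of $m$ parallel calls, possibly randomized.

**Theorem 2.2.** *For every $R\ge3$ there are $c,C,\eta_0>0$ such that, for $\eta_n\le\eta\le\eta_0$,*
$$\frac{c}{\log^2(1/\eta)}\le\mathcal E_2(n,R,\eta)\le\frac{C}{\log^2(1/\eta)}.$$
*The rotation design with the propagation decoder attains the upper bound. At $\eta=\eta_n$ the rate is $\Theta(1/\log^2n)$, and the lower bound then holds even without score perturbations.*

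*Proof sketch.* Follow a wrong candidate along the chain, and let $\Delta$ be its distance from the truth. Each step changes $\log\Delta$ by a martingale increment, a telescoping term, and $O(\Delta)$. Each step also refutes the candidate with probability $\Omega(\Delta)$, so the $O(\Delta)$ terms have bounded expected sum. By optional stopping, a doubt of constant size fades before it is refuted with probability $O(1/\log(1/\eta))$. The two directions are conditionally independent.

For the lower bound, any two calls form disjoint cycles. An additive bias leaves short cycles ambiguous. On long cycles, we build a nonadditive bias for which fading is as likely as the upper bound allows. ∎

Appendix A gives complete proofs of all results.

## 3 Sensitivity Analyses

We now vary the number of calls and the way their outputs are used.

### 3.1 Number of Calls

**Theorem 3.1.** *Under the hypotheses of Theorem 2.2,*
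$$\mathcal E_1(n,R,\eta)\ge c\qquad\text{and}\qquad\mathcal E_3(n,R,\eta)\le C\eta^{1/19}.$$
*Three independent uniform shuffles with the propagation decoder attain the second bound. At $\eta=\eta_n$ it is $O(n^{-1/40})$.*

*Proof sketch.* One call cannot separate an item from its position. With three calls the chain branches, and a wrong candidate must survive along many independent paths. ∎

The second bound uses the same prompts as PSC with $m=3$. Only the decoding changes.

### 3.2 Rank Aggregation Comparison

Call a rule *position-blind* if it sees the output rankings but not the shuffles that produced them. Kemeny aggregation, Borda count (Hou et al., 2024), and reciprocal rank fusion (Cormack et al., 2009) are position-blind.

**Proposition 3.2.** *There is an absolute $c>0$ with the following property. Let $\varphi(x,b)=x+b$, and let the merits be independent and uniform. For every $m$ there are advantages for which every position-blind rule on $m$ independent uniform shuffles has*
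$$\liminf_{n\to\infty}\mathbb E\,\mathrm{err}\ge c/\sqrt m.$$

*Proof sketch.* Once the positions are discarded, the advantages act as independent noise on each item's merit. ∎

Theorem 2.1 covers these instances. On long lists of this kind, two decoded calls therefore beat any fixed number of aggregated ones.

## 4 Related Work and Future Directions

Our starting point is Tang et al. (2024), whose guarantee lets the number of calls grow. Zhang et al. (2026) note that averaging log-probabilities over all $n$ rotations cancels an additive bias exactly. Other methods estimate the bias from content-free inputs, using probabilities or attention weights (Zhao et al., 2021; Hsieh et al., 2024; Lv et al., 2026). Cai et al. (2026) give identifiability conditions for position effects in pairwise judging. We know of no earlier guarantee of vanishing error under an unknown nonparametric positional bias from a bounded number of output orderings.

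Positions resemble miscalibrated reviewers. Wang and Shah (2019) show that scores can be more informative than rankings under arbitrary monotone miscalibration. Tan et al. (2021) characterize exact recovery from numerical scores under linear miscalibration. Identifying additive effects along a connected graph is classical (Abowd et al., 1999). Definition 2.1 is a version of the permuted bivariate isotonic model (Mao et al., 2020; Shah et al., 2021), which is usually studied with noisy entries and a growing number of observations per row. We have two observations per row, seen only through their ranks.

Several ingredients come from elsewhere. Predicting a held-out measurement is the principle of Noise2Self (Batson and Royer, 2019). Calibration from extremes follows identification at infinity (Chamberlain, 1986) and quantile identification of monotone functions (Matzkin, 2003). Lemma A.1 is related to synchronization in order-preserving random systems (Chueshov and Scheutzow, 2004). The ambiguous items correspond to the valleys of Sinai's (1982) random walk.

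We leave open the best exponent for three calls and the best rate when the second call may depend on the first output.

## 5 Conclusions

Under ordered positional bias, two calls are necessary and sufficient for vanishing ranking error. On regular instances, the optimal error of parallel calls falls from a constant, to $\Theta(1/\log^2n)$, to a power of $n$, as the number of calls goes from one to three. Shuffling supplies the needed information, but position-blind aggregation discards it.

## Limitations

The results concern long lists. We have not optimized constants or the three-call exponent, and we report no experiments, so we claim no gain on lists of twenty passages.

The model assumes that a more favorable position is more favorable for every item. Interactions among items and sampling noise are covered only up to the stated perturbations. Real rerankers may violate these assumptions (see Bito et al., 2026).

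## References

- Abowd, Kramarz, and Margolis. 1999. High wage workers and high wage firms. *Econometrica*.
- Batson and Royer. 2019. Noise2Self: Blind denoising by self-supervision. *ICML*.
- Bito, Ren, and He. 2026. Position bias undermines preference consistency in listwise LLM-based reranking. arXiv:2608.03091.
- Cai, Fan, Chen, and Du. 2026. DIAL: Position-debiased LLM judges with adaptive human preference calibration. arXiv:2609.31215.
- Chamberlain. 1986. Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics*.
- Chueshov and Scheutzow. 2004. On the structure of attractors and invariant measures for a class of monotone random systems. *Dynamical Systems*.
- Cormack, Clarke, and Büttcher. 2009. Reciprocal rank fusion outperforms Condorcet and individual rank learning methods. *SIGIR*.
- Diaconis and Graham. 1977. Spearman's footrule as a measure of disarray. *JRSS B*.
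- Hou et al. 2024. Large language models are zero-shot rankers for recommender systems. *ECIR*.
- Hsieh et al. 2024. Found in the middle: Calibrating positional attention bias improves long context utilization. *Findings of ACL*.
- Liu et al. 2024. Lost in the middle: How language models use long contexts. *TACL*.
- Lv et al. 2026. Learning from emptiness: De-biasing listwise rerankers with content-agnostic probability calibration. arXiv:2604.10150.
- Mao, Pananjady, and Wainwright. 2020. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Ann. Statist.*
- Matzkin. 2003. Nonparametric estimation of nonadditive random functions. *Econometrica*.
- Mohr and Henderson. 1986. Arc and path consistency revisited. *Artificial Intelligence*.
- Shah, Balakrishnan, and Wainwright. 2021. A permutation-based model for crowd labeling. *IEEE Trans. Inf. Theory*.
- Sinai. 1982. The limiting behavior of a one-dimensional random walk in a random medium. *Theory Probab. Appl.*
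- Tan, Wu, Bei, and Xu. 2021. Least square calibration for peer reviews. *NeurIPS*.
- Tang, Zhang, Ma, Lin, and Ture. 2024. Found in the middle: Permutation self-consistency improves listwise ranking in large language models. *NAACL*. arXiv:2310.07712.
- Wang and Shah. 2019. Your 2 is my 1, your 3 is my 9: Handling arbitrary miscalibrations in ratings. *AAMAS*.
- Zhang et al. 2026. AnyJev technical report. arXiv:2610.00831.
- Zhao, Wallace, Feng, Klein, and Singh. 2021. Calibrate before use. *ICML*.

## A Proofs

### A.1 Conventions

Positive constants $c,C$ depend only on $R$ and may change between lines. We take $\eta_0$ small enough in terms of $R$, which also forces $n$ to be large. We use two standard inequalities.

- *DKW.* The empirical distribution function of $n$ i.i.d. samples deviates from the true one by more than $t$ with probability at most $2e^{-2nt^2}$.
- *McDiarmid.* A function of $N$ independent variables, each able to change it by at most $a$, deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(Na^2)}$.

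Suppose the merits are within $\eta$ of uniform in the sense of Definition 2.2, and we sort by estimates $\hat x_i$. A misordered pair has merit gap at most twice the larger of its two estimation errors. Hence
$$\mathrm{err}\le C\Big(\eta+\frac1n\sum_i|\hat x_i-x_i|\Big).\tag{1}$$

Conversely, let the merits be i.i.d. uniform, and let $\hat x_i$ be the normalized rank of $i$ in a decoder's output. Total rank displacement is at most twice the number of misordered pairs (Diaconis and Graham, 1977). With DKW, this gives
$$\mathbb E\,\mathrm{err}\ge\frac1n\sum_i\mathbb E|\hat x_i-x_i|-Cn^{-1/2}.\tag{2}$$

### A.2 Two Calls Suffice

**Lemma A.1.** *Let $x_j$ be uniform and let $b_j$ have any fixed law $\nu$ on $[0,1]$, all independent, for $j\in\mathbb Z$. Then $x_0$ is almost surely a function of the scores $\big(\varphi(x_j,b_j),\varphi(x_{j+1},b_j)\big)_{j\ge0}$.*

*Proof.* A *solution* on a stretch of the chain is a choice of values in $[0,1]$ that gives the same scores there. For any two solutions, strict monotonicity gives
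$$x'_j>x''_j\iff b'_j<b''_j\iff x'_{j+1}>x''_{j+1}.\tag{3}$$

Fix $u>0$. Let $A_N$ be the event that some solution between $x_0$ and $x_N$ has
$$x'_0\ge x_0+2u\quad\text{and}\quad x'_N\le x_N+u.$$
This event is closed, by compactness. Let $A$ be the event that $A_N$ holds for a set of $N$ of density one. We first show that $\mathbb P(A)=0$.

Let $\mathcal R_N$ be the reflection of the chain that exchanges $x_0$ and $x_N$. It preserves the law. By (3), the events $A_N$ and $\mathcal R_NA_N$ are disjoint, since their witnesses would cross. Therefore
$$\mathbb P(A\cap\mathcal R_NA)\le2\,\mathbb P(A\setminus A_N).$$
The Cesàro means of the right side tend to zero by dominated convergence. The event $\mathcal R_NA$ is the shift by $N$ of the fixed event $\mathcal R_0A$. An i.i.d. shift is mixing, so the left side tends to $\mathbb P(A)^2$. Hence $\mathbb P(A)=0$.

Now draw a conditionally independent copy $(x'_j,b'_j)_{j\ge0}$ of the values, given the scores in the statement. It is a solution, so all differences $x'_j-x_j$ have the same sign. Both $(x_j)$ and $(x'_j)$ are i.i.d. uniform, so almost surely
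$$\frac1N\sum_{j<N}|x'_j-x_j|=\Big|\frac1N\sum_{j<N}(x'_j-x_j)\Big|\to0.$$
Thus $x'_0\ge x_0+2u$ implies $A$, up to a null set. Since $u$ is arbitrary, $x'_0\le x_0$ almost surely. By symmetry $x'_0=x_0$, so the conditional law of $x_0$ is a point mass. ∎

**Proof of Theorem 2.1.** It suffices to treat subsequences along which the empirical law of the advantages converges to some $\nu$. Let $G_n$ be the distribution function of the score of a uniform item at an independent uniform position. Its jumps are at most $1/n$, because the merits are distinct. Call $G_n(\varphi(x_i,b_p))$ the *ideal rank* of a placement, and put
$$B_n(x)=\frac1n\sum_pG_n(\varphi(x,b_p)).$$

*The population problem.* Consider a chain whose values are drawn independently from the two empirical laws. Define the signature $Q$ of $x_0$ from ideal ranks, and let $V$ be the ideal rank of $(x_0,b_{-1})$. Since $b_{-1}$ is independent of $(x_0,Q)$,
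$$\mu_Q:=\mathbb E[V\mid Q]=\mathbb E[B_n(x_0)\mid Q].$$
Let $e_{n,L}=\mathbb E(B_n(x_0)-\mu_Q)^2$. It is nonincreasing in $L$, since the signature partitions are nested.

The limiting score distribution function $G$ is continuous. So $G_n\to G$ uniformly, and $B_n$ converges uniformly to
$$B(x)=\int G(\varphi(x,b))\,d\nu(b).$$
In the limit, ideal ranks are uniform, so rounding boundaries have probability zero. Hence for fixed $L$, $e_{n,L}$ converges to its counterpart $e_L$ in the limit chain. In that chain, ideal ranks almost surely determine scores. Lemma A.1 and martingale convergence give $e_L\to0$. By monotonicity in $L$, we conclude that $e_{n,L(n)}\to0$.

*Sampling error.* In the rotation design, any $O(L)$ distinct vertices have values within $O(L^2/n)$ of independent draws in total variation. A second-moment bound then shows that an unaltered rank differs from its ideal rank by $O(n^{-1/2})$ in expectation. The swaps add at most $2n^{-\delta}$ on average over items.

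An ideal rank lies within $t$ of a rounding boundary with probability $O(2^L(t+1/n))$. Take $t$ to be a small negative power of $n$ and apply Markov's inequality. The expected fraction of items whose observed and ideal signatures differ is then $n^{-\Omega(1)}$.

For a signature $q$, let $N_q$ be the fraction of items having it, and let $M_q$ be the sum of their $r_2$ values divided by $n$. The same second-moment bound, applied to pairs of disjoint windows, gives
$$\mathbb E|N_q-\mathbb P(Q=q)|+\mathbb E|M_q-\mathbb P(Q=q)\mu_q|\le n^{-\Omega(1)}.$$
There are only $2^{2L^2}=n^{o(1)}$ signatures, so $\mathbb E\sum_q|M_q-N_q\mu_q|\to0$. The decoder's averages $\hat B_i$ therefore satisfy
$$\frac1n\sum_i\mathbb E|\hat B_i-B(x_i)|\to0.$$

*Sorting.* The function $B$ is continuous. It is strictly increasing, because for $x<x'$ and $b$ in the support of $\nu$, the interval $(\varphi(x,b),\varphi(x',b))$ has positive mass under $G$. Fix $t>0$. A misordered pair either has merits within $t$, or contains an item whose estimate is wrong by at least $\frac12\min_x(B(x+t)-B(x))>0$. So $\limsup\mathbb E\,\mathrm{err}\le2t$, and $t$ is arbitrary. ∎

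### A.3 The Upper Bound for Two Calls

The reduction and lemmas below apply both to the rotation design and to three independent shuffles.

**Reduction to independent values.** Draw the design on abstract vertices, and give each vertex an independent uniform value. Assign the actual items to the item vertices in the order of these values, and likewise the positions. The resulting design has the correct law.

By DKW, every actual value is within $3\eta$ of its uniform counterpart, except with probability $4e^{-2\eta^2n}\le\eta$. We may therefore assume that the values $w_v$ are i.i.d. uniform and independent of the graph, and that scores are perturbed by at most $C\eta$. Write $\varphi_e$ for the unperturbed score of edge $e$.

**Lemma A.2.** *There is $\varepsilon=Cs/k$ such that, with probability at least $1-\eta$, the following hold on every edge $e=(i,p)$.*

- *The pair $(\lceil kx_i\rceil,\lceil kb_p\rceil)$ is compatible with the rank of $e$.*
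- *Every compatible pair $(a,a')$ has $|\varphi(a/k,a'/k)-\varphi_e|\le\varepsilon$.*

*Proof.* Let $G$ be the distribution function of $\varphi$ at a uniform point of the square. It is $R$-Lipschitz. Also $G(y+t)-G(y)\ge ct^2$ whenever $y$ and $y+t$ are in the range of $\varphi$. Indeed, a square of side $t/(4R)$ with a corner at a point of score $y+t/2$ has all its scores in $[y,y+t]$.

The unperturbed scores within a call are i.i.d. By DKW, with high probability every edge has rank $r_e$ satisfying
$$|r_e-G(\varphi_e)|\le C\eta,\qquad\text{hence}\qquad|G^{-1}(r_e)-\varphi_e|\le C\sqrt\eta\le Ck^{-3}.\tag{4}$$
In particular, every anchor $p$ has $b_p\le Ck^{-2}$.

For a position $p$, let $e_p$ be its edge in call 1. Let $i$ be its item in call 2, and let $p'$ be the position of $i$ in call 1. Put $z_p=(x_i,b_{p'})$. Unless $p$ holds the same item in both calls, $z_p$ is uniform on the square and independent of the uniform variable $G(\varphi_{e_p})$. The rotation design has no such repeats. Random shuffles have at most $\eta n$ of them, except with probability $1/\lfloor\eta n\rfloor!$.

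Each vertex value affects $(\varphi_{e_p},z_p)$ for at most two positions $p$. McDiarmid's inequality gives
$$\tfrac1n\#\{p:G(\varphi_{e_p})\le t,\ z_p\in S\}=t\cdot\mathrm{area}(S)+O(\eta)$$
for both thresholds $t=k^{-4}\pm C\eta$ and all rectangles $S$ with corners on the $k^{-2}$-grid. The total failure probability so far is at most $Ck^8e^{-c\eta^2n}\le\eta$.

By (4), the set of anchors lies between the sets defined by these two thresholds. Since $\eta k^4\le k^{-2}$, the fraction of anchors with $z_p\in S$ is $\mathrm{area}(S)+O(k^{-2})$, for every axis-parallel rectangle $S$.

Every probe has $G^{-1}(r_2(i))=\varphi(x_i,0)+O(k^{-2})$. So sorting by $r_2$ correctly orders probes whose merits differ by more than $Ck^{-2}$. All merits in group $a$ are therefore $a/k+O(1/k)$. Moreover, group $a$ differs from the set of probes with merit in $[(a-1)/k,a/k]$ by an $O(k^{-2})$ fraction of all probes.

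It follows that the distribution function of $b_{p'}$ within each group is within $O(1/k)$ of uniform. Taking quantiles and using (4),
$$G^{-1}(T(a,a'))=\varphi(a/k,a'/k)+O(1/k).$$

In an inequality of step 2 that is not waived, at least one index moves by the full amount $s$. This changes $\varphi$ by at least $s/(Rk)$, which exceeds all the $O(1/k)$ errors for large $k$. The first claim follows.

The move changes $\varphi$ by at most $2Rs/k$. When an inequality is waived, $\varphi(a/k,a'/k)$ is within $2Rs/k$ of the corresponding extreme value of $\varphi$. These two facts give the second claim. ∎

Note that $\varepsilon\asymp\eta^{1/6}\log(1/\eta)$, and we may assume $\varepsilon\ge n^{-1/12}$.

An *$\varepsilon$-solution* on a path is a choice of values in $[0,1]$ that matches each unperturbed edge score within $\varepsilon$. On the event of Lemma A.2, the rounded true values are never deleted. Every surviving candidate has a compatible surviving candidate across each incident edge. So the decoder's estimate $\hat x_i$, its smallest candidate divided by $k$, extends to an $\varepsilon$-solution along every path from $i$.

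Put $h=\log(\varphi_x/\varphi_b)$, which is bounded and Lipschitz. Decompose it as
$$h(x,b)=\alpha(x)+\beta(b)+h_0(x,b),\tag{5}$$
where all terms are bounded and $h_0$ integrates to zero in each variable.

**Lemma A.3.** *Let $v_0,\dots,v_N$ be a path with values $w_0,\dots,w_N$, where $w_0$ is fixed and the rest are i.i.d. uniform. Fix a sign and $u\in[\sqrt\varepsilon,1]$. The probability that some $\varepsilon$-solution has $\pm(w'_0-w_0)\ge u$ is at most*
$$\frac{2\log(1/u)+C}{\log(1/\varepsilon)}+\frac{C}{N\sqrt\varepsilon}.$$

*Proof.* Let $\Phi_j$ be the score of edge $v_jv_{j+1}$ as a function of the values at $v_j$ and $v_{j+1}$, in that order. Let $\rho_j=\partial_1\Phi_j/\partial_2\Phi_j$ at the true values, and let $s_j=\pm(-1)^j$.

*One step.* There is a constant $C_0$ such that, for every $\varepsilon$-solution and every $\Delta\ge\sqrt\varepsilon$,
$$s_j(w'_j-w_j)\ge\Delta\quad\Longrightarrow\quad s_{j+1}(w'_{j+1}-w_{j+1})\ge\rho_j\Delta e^{-C_0\Delta}.\tag{6}$$
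To see this, take $s_j=+1$, the other case being symmetric. Put $t=w_{j+1}-w'_{j+1}$. Monotonicity gives
$$\Phi_j(w_j+\Delta,w_{j+1}-t)\le\Phi_j(w_j,w_{j+1})+\varepsilon.$$
By the mean value theorem, $t\ge(A\Delta-\varepsilon)/B>0$, where $A$ and $B$ are the partial derivatives at an intermediate point. If $t>R^2\Delta$, then (6) holds because $\rho_j\le R^2$. Otherwise the intermediate point is within $C\Delta$ of the true one, so $A/B\ge\rho_je^{-C\Delta}$. Also $\varepsilon/(A\Delta)\le\min(R\Delta,1/2)$, so $1-\varepsilon/(A\Delta)\ge e^{-2R\Delta}$. This proves (6).

*Stopping.* Set $\Delta_0=u$ and $\Delta_{j+1}=\rho_j\Delta_je^{-C_0\Delta_j}$. Let $\tau$ be the first $j$ at which one of the following occurs:

- (i) $w_j+s_j\Delta_j\notin[0,1]$;
- (ii) $\Delta_j<\sqrt\varepsilon$;
- (iii) $j=N$.

If the solution in the statement exists, induction with (6) rules out (i) at time $\tau$. It remains to bound the probabilities of (ii) and (iii).

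For $j<\tau$ we have $\Delta_j\le1$, so $c\Delta_j\le\Delta_{j+1}\le R^2$. Given the past, $w_{j+1}$ is uniform, so (i) occurs at time $j+1$ with probability at least $c\Delta_j$. Summing over $j$,
$$\mathbb E\sum_{j<\tau}\Delta_j\le1/c.\tag{7}$$
Each term is at least $\sqrt\varepsilon$, so $\mathbb P(\tau=N)\le C/(N\sqrt\varepsilon)$.

Put $\gamma_j=\alpha(w_j)$ at items and $\gamma_j=-\beta(w_j)$ at positions. By (5), $\log\rho_j$ equals $\gamma_j-\gamma_{j+1}$ plus a term $\pm h_0$, which is a bounded martingale difference. Optional stopping and (7) give
$$\mathbb E\log(R^2/\Delta_\tau)\le\log(1/u)+C.$$
The variable on the left is nonnegative, and it exceeds $\frac12\log(1/\varepsilon)$ in case (ii). Markov's inequality finishes the proof. ∎

**Proof of the upper bound in Theorem 2.2.** The graph of the rotation design is a cycle with $2n$ vertices. From an item $i$, follow $n-1$ edges in each direction. The two paths are independent given $x_i$.

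On the event of Lemma A.2, $|\hat x_i-x_i|\ge u$ requires an $\varepsilon$-solution on both paths, with the same initial sign. By Lemma A.3,
$$\mathbb E|\hat x_i-x_i|\le C\eta+\sqrt\varepsilon+2\int_0^1\Big(\frac{2\log(1/u)+C}{\log(1/\varepsilon)}+\frac{C}{n\sqrt\varepsilon}\Big)^2du\le\frac{C}{\log^2(1/\eta)}.$$
Now apply (1). ∎

### A.4 The Lower Bound for Two Calls

Draw all merits and advantages independently and uniformly. By DKW, the second condition of Definition 2.2 fails with probability at most $\eta_n$, which is negligible below. We treat two settings together.

- In the *unperturbed* setting, put $H=4\log n$.
- In the *perturbed* setting, put $H=4\log(1/\eta)$. The ranker rounds scores down to multiples of $\eta$ and breaks ties by position.

Condition on the design and on the decoder's randomness. The graph is a disjoint union of cycles, counting a double edge as a cycle. We show that each item has $\mathbb E|\hat x_i-x_i|\ge c/H^2$ under at least one of the two functions
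$$\varphi^{(1)}=x+b,\qquad\varphi^{(2)}=x+b+x^2b.$$
Both satisfy Definition 2.2 for $R\ge3$. Summing over the two functions and applying (2) then proves the lower bound.

We use the following comparison. Suppose that $\Theta$ is an injective, piecewise smooth map from a set $\mathcal G$ of value vectors into the unit cube. Suppose it preserves both outputs and increases $x_i$ by $u$. The estimation errors at $w$ and at $\Theta w$ sum to at least $u$. A change of variables gives
$$2\,\mathbb E|\hat x_i-x_i|\ge u\int_{\mathcal G}\min(1,|\det D\Theta|).\tag{8}$$

**Short cycles.** Let $i$ lie on a cycle with $\ell$ vertices, and use $\varphi^{(1)}$. Add $u=1/(2\ell)$ to every merit on the cycle, and subtract $u$ from every advantage on it. All scores are unchanged and the Jacobian is 1. The values stay in $[0,1]$ with probability $(1-u)^\ell\ge1/2$. By (8),
$$\mathbb E|\hat x_i-x_i|\ge\frac1{8\ell}.\tag{9}$$
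This handles all cycles of length $O(H^2)$.

**Long cycles.** Use $\varphi=\varphi^{(2)}$. Then $h=\log(1+2xb)-\log(1+x^2)$ is not additive, so $\sigma^2:=\iint h_0^2>0$. Put $N=\lceil4H^2/\sigma^2\rceil$, and suppose the cycle has more than $2N+2$ items.

Label the values in one direction from $i$ as $x_0,b_0,x_1,b_1,\dots$. Set $x'_0=x_0+u$, for a small constant $u$ chosen below, and assume $x_0\le1-u$. Solve successively
$$\varphi(x'_j,b'_j)=\varphi(x_j,b_j),\qquad\varphi(x'_{j+1},b'_j)=\varphi(x_{j+1},b_j).$$
The construction *dies* if an equation has no solution in $[0,1]$. Put
$$D_j=x'_j-x_j>0,\qquad Z_j=\log D_j+\alpha(x_j),$$
so that $D_j\asymp e^{Z_j}$. Given the past, step $j$ has three properties.

1. It dies with probability at most $CD_j$. Indeed, both equations are solvable when $b_j\ge R^2D_j$ and $x_{j+1}\le1-R^4D_j$.
2. If it does not die, the mean value theorem and (5) give $Z_{j+1}=Z_j+\xi_j+O(D_j)$. Here $\xi_j=h_0(x_j,b_j)-h_0(x_{j+1},b_j)$ is bounded, has conditional mean zero, and has conditional variance at least $\sigma^2$.
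3. We have $(\partial b'_j/\partial b_j)(\partial x'_{j+1}/\partial x_{j+1})\ge e^{-C_1D_j}$ for a constant $C_1$. Each factor is a ratio of values of one partial derivative of $\varphi$ at points $O(D_j)$ apart.

Let $\omega_j=\exp(-C_1\sum_{l<j}D_l)$ while the construction is alive, and $\omega_j=0$ afterward. For $z\le0$ define
$$F(z)=-z+z^2/H+e^{z/2}.$$
On $[-2H,0]$ we have $|z|\le F(z)\le3|z|+1$ and $|F'|\le6$, while $F''=2/H+e^{z/2}/4$.

Let $z_0$ be a large constant. If the construction is alive and $Z_j=z\in[-H,-z_0]$, Taylor's theorem and properties 1 and 2 give
$$\mathbb E\Big[\frac{\omega_{j+1}}{\omega_j}F(Z_{j+1})\,\Big|\,\text{past}\Big]\ge F(z)+\frac{\sigma^2}{H}+c\sigma^2e^{z/2}-C(1+|z|)e^z\ge F(z)+\frac{\sigma^2}{H}.$$
The last inequality holds once $z_0$ is large enough. We also take $z_0$ larger than any possible step of $Z$. Then choose $u\le1/2$ so that $Z_0\le-(3z_0+2)$ for every $x_0$.

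Let $\tau$ be the first time that the construction dies, $Z_j$ leaves $[-H,-z_0]$, or $j=N$. Call the outcome a *success* if the construction is alive and $Z_\tau<-H$. Since $\omega_j$ is nonincreasing,
$$W_j=\omega_j\big(F(Z_j)-\sigma^2j/H\big)$$
is a submartingale up to time $\tau$, and $W_0\ge3z_0+2$. Its final value satisfies:

- $W_\tau=0$ after death;
- $W_\tau\le3z_0+1$ after an exit above $-z_0$;
- $W_\tau\le0$ at time $N$ without an exit;
- $W_\tau\le4H\omega_\tau$ on success.

Optional stopping therefore yields
$$\mathbb E[\omega_\tau\mathbf 1_{\rm success}\mid x_0]\ge\frac1{4H}.\tag{10}$$

Run the construction in both directions from $i$. The two runs are independent given $x_0$. When both succeed, let $\Theta$ replace the values up to the two stopping items by their primed versions.

The map $\Theta$ is injective. From its image we recover $x_0=x'_0-u$, and then the original values one at a time, checking the stopping rule as we go. For fixed stopping times its derivative is triangular. By property 3, its determinant is at least the product of the two weights $\omega_\tau$, and this product is at most 1.

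Only the two scores just beyond the stopping items change, each by at most $Ce^{-H}$. We discard the value vectors for which this could change an output.

- In the unperturbed setting, two scores in one call would have to lie within $Cn^{-4}$. This has probability $O(n^{-2})$.
- In the perturbed setting, one of $O(N)$ nearby scores would have to lie within $C\eta^4$ of a multiple of $\eta$. This has probability $O(H^2\eta^3)$.

Both probabilities are $o(H^{-2})$. By (8) and (10),
$$2\,\mathbb E|\hat x_i-x_i|\ge u\Big(\frac{1-u}{16H^2}-o(H^{-2})\Big)\ge\frac c{H^2}.$$
This completes the proof of Theorem 2.2. ∎

### A.5 One Call and Three Calls

**Proof of Theorem 3.1.** Without perturbations, one call is equivalent to two identical calls. Every cycle then has two vertices, so (9) and (2) give $\mathcal E_1\ge c$.

For three calls, use the reduction and lemmas of Section A.3. Put $u=\varepsilon^{1/3}$ and $N=\lceil1/\varepsilon\rceil$. Choose $J=2^\ell$ with $4\log(1/\varepsilon)\le J<8\log(1/\varepsilon)$.

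From an item $i$, expose a binary tree of depth $\ell$ in the graph. Extend each of its $J$ leaves by a nonbacktracking path of $N$ edges. The three matchings are independent and uniform, so some vertex repeats with probability $O(J^2N^2/n)\le\varepsilon$. Condition on there being no repeat, and on the values in the tree.

Suppose the event of Lemma A.2 holds and $\pm(\hat x_i-x_i)\ge u$ for a given sign. Extend $\hat x_i$ to an $\varepsilon$-solution along each of the $J$ branches. Applying (6) $\ell$ times shows that the deviation at each leaf has a prescribed sign and size at least
$$u'=c^\ell u\ge u/\log^C(1/\varepsilon)\ge\sqrt\varepsilon.$$
By Lemma A.3, the path from a leaf admits such a solution with probability at most $2/3+o(1)\le3/4$, for small $\varepsilon$. The paths are independent, so all of them do with probability at most $(3/4)^J\le\varepsilon$. Hence
$$\mathbb E|\hat x_i-x_i|\le\varepsilon^{1/3}+3\varepsilon+C\eta\le C\eta^{1/19}.$$
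Now apply (1). ∎

### A.6 Position-Blind Rules

**Proof of Proposition 3.2.** Put $K=\lceil4\sqrt m\rceil$ and $q_l=(2/K)\sin^2(\pi l/K)$ for $0\le l\le K$. Then
$$\sum_lq_l=1,\qquad\sum_l\sqrt{q_lq_{l+1}}=\cos(\pi/K),\qquad\cos^m(\pi/K)\ge1-\frac{\pi^2}{32}>\frac12.$$
Give advantage $l/K$ to $n_l$ positions, where $n_l/n\to q_l$. Strengthen the rule by showing it all $m$ scores of every item, still without positions.

First suppose that every item in every call draws its advantage independently, with probabilities $n_l/n$. Consider the laws $P$ and $P'$ of one item's scores at merits $x$ and $x+1/K$. For large $n$, their affinity $\sum\sqrt{PP'}$ is at least $1/2$. By Cauchy–Schwarz,
$$\sum\min(P,P')\ge\tfrac12\Big(\sum\sqrt{PP'}\Big)^2\ge\tfrac18.$$

Say that an estimate *misses* if its error is at least $1/(2K)$. For any estimator, the miss probabilities at $x$ and at $x+1/K$ sum to at least $1/8$. Integrating over $x\in[0,1-1/K]$ shows that the Bayes miss probability is at least $1/32$.

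Given all scores, the merits are independent. Each is missed with probability at least its own conditional Bayes miss probability, and these lower bounds are i.i.d. across items. The number of misses therefore stochastically dominates a $\mathrm{Binomial}(n,1/32)$ variable. It is at least $n/64$, except with probability $e^{-\Omega(n)}$.

The actual shuffles are obtained by conditioning on every call using each advantage $l/K$ exactly $n_l$ times. These are the most likely counts, so this event has probability at least $(n+1)^{-m(K+1)}$. After conditioning, there are still at least $n/64$ misses with probability $1-o(1)$. By (2),
$$\mathbb E\,\mathrm{err}\ge\frac1{128K}-o(1).\qquad∎$$
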